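# Splitting Experts Across Nodes Without Wasting Tokens: The Exact Cost of Fixed Ownership

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training of mixture-of-experts (MoE) models saves memory by giving each of $N$ nodes a fixed $1/N$ share of the expert weights to train. Each weight then learns from one node's tokens. The existing guarantee accordingly shows no speedup in $N$ for the experts, and an error floor under heterogeneous data. We determine how much of this loss is unavoidable.

Let the experts consist of matrices of width $n$, and let $L$ and $\Lambda$ be the smoothness constants of the nonconvex loss in the Euclidean and spectral norms. With IID data, initial gap $\Delta$ and gradient variance $\sigma^2$, the optimal number of samples per node for reaching a small gradient norm $\varepsilon$ in a large model is
$$\Theta\Big(\Big(\frac LN+\frac\Lambda n\Big)\frac{\Delta\sigma^2}{\varepsilon^4}\Big).$$
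The optimum is over all fixed ways of splitting the weights and all algorithms. The first term is the cost of centralized training, so the price of ownership vanishes with width. No partition of experts, neurons or individual weights gives any worst-case speedup. The optimum is attained when nodes own suitable *subspaces* of every matrix. Under heterogeneous data, the same subspaces allow an error floor smaller by a factor of order $n/N$, which is also optimal.

## 1 Introduction

Low-communication methods such as DiLoCo (Douillard et al., 2023) let weakly connected machines pretrain a language model together. However, every machine must keep gradients and optimizer states for all parameters. Sparse Expert Synchronization (SPES; Zhang et al., 2026) lifts this requirement for MoE models. Each expert has one owner, which trains it while the other nodes hold it frozen.

Zhang et al. identify the drawback as limited *token utilization*: an expert receives gradients from only $1/N$ of the data. In their convergence bound, the variance of the shared parameters is divided by $N$, but that of the experts is not. The bound also has a heterogeneity term that no step size removes. They mitigate the problem empirically by merging experts early in training. Whether fixed ownership can use tokens as efficiently as centralized training was left open. The answer decides whether adding nodes helps.

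We show that it can, if we change what a node owns. A network uses a weight matrix by multiplying vectors with it, so it is sensitive to errors of large *spectral* norm. When a node owns a whole expert, its gradient noise can concentrate in a few singular directions. We instead give each node a fixed subspace of every matrix, chosen so that all nodes receive equal shares of every low-rank matrix. The noise that is not averaged across nodes is then spread over many singular directions, where the loss barely responds to it. Our contributions are as follows.

**(i) The exact token cost of ownership.** We prove matching upper and lower bounds, with no logarithmic gap. The best speedup over one node is $\Theta(\min\{N,\,nL/\Lambda\})$. For every partition of the weight entries it is $\Theta(1)$.

**(ii) Balanced subspace ownership.** One fixed decomposition attains the optimum for all losses and data. Used with the unmodified SPES update, it divides the expert variance by $N$ and makes the heterogeneity term vanish with width. With IID data, the download can also be compressed without changing the rate.

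**(iii) The exact cost of heterogeneity.** If gradients have nuclear norm at most $G$, the optimal floor on the squared gradient norm is $\Theta(G^2\min\{1,N/n\})$. For partitions of the entries it is $\Theta(G^2)$.

**Table 1. Worst-case costs, up to absolute constants.** Samples are in units of $\Delta\sigma^2/\varepsilon^4$.

| Paradigm | Share of expert gradient kept per node | Samples per node (IID) | Floor (heterogeneous) |
|---|---|---|---|
| Centralized | $1$ | $L/N$ | $0$ |
| Any partition of entries, including SPES | $1/N$ | $L$ | $G^2$ |
| Balanced subspaces (optimal) | $1/N$ | $L/N+\Lambda/n$ | $G^2\min\{1,N/n\}$ |

## 2 Related Work

**Partial Updates.** Besides SPES, Filippova et al. (2025) and Singh et al. (2025) let each worker update a fixed set of coordinates. The bound of Singh et al. depends on how far the masks are from uniform averaging. FoMoE (Sani et al., 2026) and independent subnetwork training, analyzed by Shulgin and Richtárik (2024), also remove weights from the forward pass. We keep the forward pass intact. Sani et al. report that, on IID data, the cost of migrating experts and resetting their optimizer states outweighs the benefit of reshuffling them. This motivates keeping ownership fixed.

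**Compressed Gradients.** Permutation compressors (Szlendak et al., 2022) redraw a partition of the coordinates at every step. Error feedback (Stich et al., 2018; Karimireddy et al., 2019) recovers the leading term of uncompressed SGD, but it needs a full-size buffer at each worker. Tyurin (2025) proves limits on the scalability of random sparsification under Euclidean smoothness. Our optional broadcast step uses low-rank compression with error feedback, as in Vogels et al. (2019).

The closest upper bounds are those of Yue et al. (2023) and Shrivastava et al. (2024). They show that sketching is cheap when the Hessian has small trace or intrinsic dimension. Those analyses rely on sketches that are redrawn during training, whereas a fixed ownership is correlated with the whole trajectory. Li et al. (2018) train in a single fixed random subspace, which restricts the model. Our subspaces together span all weights.

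**Spectral Geometry.** Smoothness in spectral norms is central to recent optimizer design (Large et al., 2024; Pethick et al., 2025). That unstructured noise is spectrally small underlies matrix sparsification (Achlioptas and McSherry, 2007). Our balance condition is the restricted isometry property for low-rank matrices (Recht et al., 2010; Candès and Plan, 2011), and Appendix A follows the standard arguments of that literature. Its use for ownership, and the resulting rates, are new to our knowledge. Our sample lower bounds are reductions to Arjevani et al. (2023).

## 3 Token-Efficient Decentralized Training

### 3.1 Preliminaries

**Parameters and Norms.** Write $\theta=(\psi,\Phi)$. Here $\psi$ is shared, and $\Phi=(W_1,\dots,W_M)$ lists the expert matrices, each of size $n\times n$. We assume that $N$ divides $n^2$. The Euclidean (Frobenius) norm is $\|\cdot\|$. We extend the spectral and nuclear norms by
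$$\|\theta\|_{\rm op}^2=\|\psi\|^2+\sum_j\|W_j\|_{\rm op}^2,\qquad \|\theta\|_*^2=\|\psi\|^2+\sum_j\|W_j\|_*^2 .$$
These are dual to each other, and $\|\theta\|_{\rm op}\le\|\theta\|\le\|\theta\|_*$. The rank-$r$ truncated SVD of $X$ is $[X]_r$, applied matrix by matrix. The letters $c,C$ denote positive absolute constants.

**Ownership.** An *ownership* is an orthogonal decomposition of the expert space into subspaces $V_1,\dots,V_N$ of equal dimension, fixed before training. It is *entrywise* if each $V_i$ is spanned by weight entries. Assigning whole experts, layers or neurons to nodes is entrywise.

Let $P_i$ project the expert part of a vector onto $V_i$. Define the block operators $U_i=(I,P_i)$ and $A_i=(I/N,P_i)$, so that $\sum_iA_i=I$.

**SPES Update.** Node $i$ starts a round at $\theta_i^0=\theta$ and takes $H$ steps with stochastic gradients $g_i^h$. Shared parameters are then averaged, and owned parameters are copied:
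$$\theta_i^{h+1}=\theta_i^h-\eta\,U_ig_i^h,\qquad \theta^+=\theta-\eta\sum_{i=1}^N\sum_{h=0}^{H-1}A_ig_i^h. \tag{1}$$
With whole experts as the $V_i$, this is the rule analyzed by Zhang et al., without their merging warm-up.

### 3.2 Overall Framework

The assembled gradient equals the centralized gradient plus an error:
$$\sum_iA_ig_i=\frac1N\sum_ig_i+\sum_i\Big(A_i-\frac IN\Big)g_i .$$
With IID data and $N\ge2$, the Euclidean size of the error is comparable to one node's expert noise, whatever the ownership. Its spectral size does depend on the ownership. We make it small by requiring $P_i$ to act like $I/N$ on low-rank matrices.

### 3.3 Balanced Subspace Ownership

**Definition.** An ownership is *$\delta$-balanced* if it splits each matrix separately and, for all $i$, all $q\ge1$ and all matrices $X,Y$ of rank at most $q$,
$$\big|N\langle X,P_iY\rangle-\langle X,Y\rangle\big|\le(\delta\sqrt q+\delta^2q)\,\|X\|\,\|Y\|. \tag{2}$$

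**Construction.** Choose a tile size $k$ such that $k$ divides $n$ and $N$ divides $k^2$. Draw one uniformly random orthonormal basis of $\mathbb R^{k\times k}$ and divide it into $N$ equal groups. Cut every matrix into $k\times k$ tiles. Node $i$ owns the coefficients of group $i$ in every tile.

**Proposition 1.** *With probability at least $1-e^{-k}$, this ownership is $\delta$-balanced with $\delta=30\sqrt{N/k}$.*

Property (2) is deterministic. Once it holds, it applies to every loss, dataset and trajectory.

**Split Synchronization.** Rule (1) can be run on a balanced ownership as it stands. To attain the optimum without any structural assumption on the gradients, we use the following variant.

Let $H$ be even. At the current point, node $i$ computes the mean gradients $g_i$ and $\tilde g_i$ of two independent batches of size $H/2$. It reports $U_ig_i$ and $P_i\tilde g_i$. The update is $\theta^+=\theta-\gamma u$, where
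$$u=\sum_i(X_i+\tilde X_i),\qquad X_i=\big(g_{i,\psi}/N,\ [P_ig_i]_r\big),\qquad \tilde X_i=\big(0,\ P_i\tilde g_i-[P_i\tilde g_i]_r\big), \tag{3}$$
and $r=\lfloor\delta^{-2}\rfloor$. The large singular components come from one batch and the small ones from the other. This keeps the update unbiased and makes the two kinds of noise independent.

**Low-Rank Broadcast.** Each matrix can be assigned to one node, which assembles its update and keeps a residual $e$, initially zero. That node forms $v=e-\gamma u$, broadcasts $[v]_R$, and stores $e^+=v-[v]_R$. All nodes add $[v]_R$ to their copy of the matrix. Shared parameters are sent in full.

**Efficiency Analysis.** Let $|\Phi|=Mn^2$. As in SPES, each node holds a copy of the model. For the experts, it accumulates and uploads only $O(|\Phi|/N)$ gradient coordinates. Low-rank broadcast reduces the model download from $|\Phi|$ to $(2R/n)|\Phi|$. If $M\ge N$, its residuals take $O(|\Phi|/N)$ memory per node.

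There are also new costs. A node forms the gradient of every expert, as in DiLoCo, and projects each tile as soon as it is formed. Projection takes $k^2/N$ multiplications per weight. The basis has $k^4$ entries and serves all tiles. Rule (3) and the broadcast require SVDs at synchronization.

## 4 Theoretical Results

### 4.1 Setup

We minimize $F=\frac1N\sum_if_i$, where $f_i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}\ell(\theta;\xi)$. The data are *IID* if all $\mathcal D_i$ coincide. Let $F(\theta^{(0)})-\inf F\le\Delta$, and write
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^{(t)})\|^2 .$$

**Assumption 1 (Smoothness).** For constants $L\le\Lambda\le nL$ and all $i,x,y$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\qquad \|\nabla f_i(x)-\nabla f_i(y)\|_*\le\Lambda\|x-y\|_{\rm op}.$$
The first inequality implies the second with $\Lambda=nL$. Introducing $\Lambda$ therefore excludes no smooth function.

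**Assumption 2 (Stochastic gradients).** Each gradient $g_i$ uses a fresh sample and is unbiased for $\nabla f_i$, with $\mathbb E\|g_i-\nabla f_i\|^2\le\sigma^2$.

**Assumption 3 (Gradient size; Theorems 3 and 4 only).** At every point, $\mathbb E\|g_i\|_*^2\le G^2$ and $\|\nabla f_i-\nabla F\|_*\le\zeta$. One may always take $\zeta=2G$.

For neural networks, per-sample Euclidean bounds control $\Lambda$ and $G$ with no factor of width.

**Proposition 2.** *Suppose $\ell(\cdot\,;\xi)$ is computed by twice continuously differentiable operations, and each $W_j$ enters only through at most $\rho$ matrix–vector products. Then $\|\nabla\ell\|_*\le\sqrt\rho\,\|\nabla\ell\|$. If every $\ell(\cdot\,;\xi)$ is $L$-smooth, then Assumption 1 holds with $\Lambda=\min\{2\rho,n\}L$.*

A feed-forward MoE of any depth with smooth routing has $\rho=1$.

For the lower bounds, an *owner-only algorithm* is any randomized procedure that may query node $i$ at any point and receives $U_ig_i$. It may pool all answers and has unlimited memory and communication. This covers local steps, adaptive optimizers and expert merging.

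### 4.2 Main Results

**Theorem 1 (Linear speedup).** *Suppose the data are IID, Assumptions 1–2 hold, and the ownership is $\delta$-balanced. Put $K=(2L+6\delta^2\Lambda)/N$. For $\gamma\le\min\{\frac1{2L},\frac1{8K}\}$, rule (3) satisfies*
$$\mathcal E_T\le\frac{4\Delta}{\gamma T}+\frac{16\gamma K\sigma^2}{H}.$$
*The same bound holds with low-rank broadcast of any rank $R\ge2(\Lambda/L)\sqrt{nN}$. With tile size $k=n$ and a suitable $\gamma$,*
$$\mathcal E_T\le C\left(\frac{L\Delta}{T}+\sqrt{\Big(\frac LN+\frac\Lambda n\Big)\frac{\Delta\sigma^2}{HT}}\right). \tag{4}$$

**Theorem 2 (Optimality).** *Let $\varepsilon\le c\sqrt{\Lambda\Delta/n}$, and let $M$ be sufficiently large in terms of the other parameters. Fix any ownership. Suppose an owner-only algorithm makes at most $Q$ queries per node and returns $\hat\theta$ with $\mathbb E\|\nabla F(\hat\theta)\|\le\varepsilon$ on every IID problem satisfying Assumptions 1–2. Then*
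$$Q\ge c\Big(\frac LN+\frac\Lambda n\Big)\frac{\Delta\sigma^2}{\varepsilon^4}.$$
*If the ownership is entrywise, then $Q\ge cL\Delta\sigma^2/\varepsilon^4$.*

**Discussion.** For $\varepsilon\le\sigma/\sqrt N$, bound (4) with $H=2$ matches Theorem 2. The entrywise bound is matched by (1) with $H=1$, which is SGD with variance at most $\sigma^2$.

For $N\le nL/\Lambda$, bound (4) is the rate of centralized minibatch SGD, in both rounds and samples. Any admissible tile size $k\ge N\Lambda/L$ already gives this rate, so the basis need not grow with the width. When $n\ge(\Lambda/L)^2N^3$, the expert download also falls to $O(|\Phi|/N)$.

The next result concerns the original update rule, with local steps and arbitrary data.

**Theorem 3 (SPES with balanced ownership).** *Suppose Assumptions 1–3 hold and the ownership is $\delta$-balanced. Put $\beta=\delta+\delta^2$. For $\eta HL\le1$, rule (1) satisfies*
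$$\mathcal E_T\le\frac{4\Delta}{\eta HT}+\frac{2\eta}{N}\Big(L\sigma^2+4\beta(2+\beta)\Lambda G^2\Big)+10(1+\beta)\Lambda^2\eta^2H^2G^2+4\beta\zeta G .$$

**Discussion.** The four terms correspond to those in Theorem 1 of Zhang et al.: optimization, noise, local drift and heterogeneity. Here the entire noise term is divided by $N$. For $k=n\ge N$ we have $\beta=O(\sqrt{N/n})$, so the heterogeneity term vanishes with width, however different the nodes' data are. A decoding step improves this term to the optimal order.

**Theorem 4 (The heterogeneity floor).** *Let $N\ge2$.*

*(a) For every ownership and every point $\theta^\circ$, there is a noiseless problem satisfying Assumptions 1–3, with $\Lambda=L$, $\zeta=2G$ and $\Delta=2G^2/L$, such that $U_i\nabla f_i\equiv0$ for all $i$ and*
$$\|\nabla F(\theta^\circ)\|^2\ge\frac{G^2}{12}\min\Big\{1,\frac Nn\Big\}.$$
*For an entrywise ownership, the right side can be replaced by $G^2/4$.*

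*(b) Under Assumptions 1–3 and a $\delta$-balanced ownership, there is an owner-only algorithm with $H$ samples per node per round that satisfies, for $\gamma\le1/(6L)$,*
$$\mathcal E_T\le\frac{2\Delta}{\gamma T}+\frac{3\gamma L\sigma^2}{NH}+C\delta^2G^2 .$$

**Discussion.** In (a), every query returns zero. The bound therefore applies to every deterministic algorithm, with $\theta^\circ$ its output on zero answers. It also applies to every randomized method that stays put while all observed gradients vanish. Part (b) with $k=n$, together with the trivial bound $G^2$, matches it.

## 5 Conclusion

The worst-case loss of token utilization in owner-only training comes from assigning weight entries to nodes. With the best fixed ownership, the only change to the centralized sample complexity is that $L/N$ becomes $L/N+\Lambda/n$. Width determines both how many nodes can be used efficiently and how much heterogeneity can be absorbed.

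**Limitations and Future Work.** We have not run experiments or optimized constants, and the ratio $\Lambda/L$ remains to be measured in language models. Proposition 2 compares $\Lambda$ with per-sample smoothness, which can exceed the smoothness of $F$. For a transformer, its parameter $\rho$ grows with the sequence length.

As in Zhang et al., the analysis covers smooth losses, SGD-type updates and Euclidean stationarity. It does not cover AdamW or the discontinuities of top-$k$ routing. Our lower bounds concern fixed ownership. Large tiles would need a fast transform in place of a dense basis, and the Pauli measurements of Liu (2011) are a natural candidate.

## Impact Statement

This work is theoretical. It may help lower the hardware needed for collaborative training, and we foresee no risks specific to it.

## References

- Achlioptas, D. and McSherry, F. Fast computation of low-rank matrix approximations. *JACM*, 2007.
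- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Candès, E. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
- Dasgupta, S. and Gupta, A. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.
- Douillard, A. et al. DiLoCo: Distributed low-communication training of language models. arXiv, 2023.
- Filippova, A. et al. Partial parameter updates for efficient distributed training. arXiv, 2025.
- Karimireddy, S. P. et al. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- Large, T. et al. Scalable optimization in the modular norm. *NeurIPS*, 2024.
- Li, C. et al. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.
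- Liu, Y.-K. Universal low-rank matrix recovery from Pauli measurements. *NeurIPS*, 2011.
- Pethick, T. et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- Recht, B., Fazel, M., and Parrilo, P. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.
- Sani, L. et al. FoMoE: Breaking the full-replica barrier with a federation of MoEs. arXiv:2606.19025, 2026.
- Shrivastava, M. et al. Sketching for distributed deep learning: A sharper analysis. *NeurIPS*, 2024.
- Shulgin, E. and Richtárik, P. Towards a better theoretical understanding of independent subnetwork training. *ICML*, 2024.
- Singh, V. et al. Model parallelism with subnetwork data parallelism. arXiv:2507.09029, 2025.
- Stich, S., Cordonnier, J.-B., and Jaggi, M. Sparsified SGD with memory. *NeurIPS*, 2018.
- Szlendak, R., Tyurin, A., and Richtárik, P. Permutation compressors for provably faster distributed nonconvex optimization. *ICLR*, 2022.
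- Tyurin, A. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
- Vogels, T., Karimireddy, S. P., and Jaggi, M. PowerSGD: Practical low-rank gradient compression for distributed optimization. *NeurIPS*, 2019.
- Yue, P. et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv, 2023.
- Zhang, J., Xiao, C., Wu, A., Zhang, X., and Zhang, L. Pretraining a large language model using distributed GPUs: A memory-efficient decentralized paradigm. arXiv:2602.11543, 2026.

# Appendix

The appendix has four parts:

- **A. Balanced Ownership:** Proposition 1 and the consequences of (2).
- **B. Neural Networks:** Proposition 2.
- **C. Convergence Analysis:** Theorems 1, 3 and 4(b).
- **D. Lower Bounds:** Theorems 2 and 4(a).

## A. Balanced Ownership

Throughout, $B_i=NP_i-I$, a symmetric operator.

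### A.1 Proof of Proposition 1

We use two published facts.

- Let $P$ project onto a uniformly random $m$-dimensional subspace of $\mathbb R^{Nm}$, and let $x$ be a unit vector. Then $\Pr(|N\|Px\|^2-1|>u)\le2e^{-m\min\{u,u^2\}/8}$. This follows from Dasgupta and Gupta (2003, Lemma 2.2).
- The set $\mathcal S_q$ of unit-norm $k\times k$ matrices of rank at most $q$ contains an $\epsilon$-net of size at most $(9/\epsilon)^{(2k+1)q}$ (Candès and Plan, 2011, Lemma 3.1).

**1) A net for one tile.** Put $m=k^2/N$ and $u=\delta\sqrt q+\delta^2q$. Then $m\min\{u,u^2\}\ge m\delta^2q=900kq$. Take a $1/6$-net of $\mathcal S_q$, which has at most $e^{24kq}$ pairs.

For a pair $(X,Y)$, apply the first fact to the directions $X\pm Y$ with deviation $u/2$. By polarization, $|\langle X,B_iY\rangle|\le u/2$ except with probability $4e^{-28kq}$. A union bound over all pairs, all $q\le k$ and all $N\le k^2$ nodes gives failure probability at most
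$$4k^2\sum_{q\ge1}e^{-4kq}\le e^{-k}.$$

**2) All matrices in one tile.** Let $S$ be the supremum of $|\langle X,B_iY\rangle|$ over $X,Y\in\mathcal S_q$. The difference between a point and its nearest net point is a sum of two orthogonal matrices of rank at most $q$. Their norms sum to at most $\sqrt2/6$. Hence $S\le u/2+(2\sqrt2/6)S$, and so $S\le u$. The cases $q>k$ follow from $q=k$.

**3) Tiling.** Every tile of a matrix of rank at most $q$ has rank at most $q$. Summing over tiles and applying Cauchy–Schwarz gives (2). ∎

### A.2 Consequences of Balance

**Lemma 1.** *Let the ownership be $\delta$-balanced, with $\beta=\delta+\delta^2$ and $r=\lfloor\delta^{-2}\rfloor$.*

*(a) For every $Y$, $\ \|B_iY\|_{\rm op}\le\beta\|Y\|_*$ and $\|P_iY\|^2\le\frac{1+\beta}N\|Y\|_*^2$.*

*(b) For $X\in V_i$, $\ \|[X]_r\|^2\le\frac3N\|X\|^2$ and $\|X-[X]_r\|_{\rm op}^2\le\frac{3\delta^2}N\|X\|^2$.*

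*(c) If $P_iY=0$, then $\|Y\|\le12\delta\|Y\|_*$.*

*Proof.* It suffices to treat one matrix and then sum squares.

(a) Apply (2) with $q=1$ to each term in the SVD of $Y$. For the second claim, use $N\|P_iY\|^2=\|Y\|^2+\langle Y,B_iY\rangle$.

(b) Since $X\in V_i$, we have $\|[X]_q\|^2=\langle X,P_i[X]_q\rangle\le\|X\|\,\|P_i[X]_q\|$. Bounding the last factor by (2) gives
$$\|[X]_q\|^2\le\frac{1+\delta\sqrt q+\delta^2q}{N}\|X\|^2 .$$
The choice $q=r$ gives the first claim, which is trivial if $r=0$. For the second, take $q=r+1>\delta^{-2}$ and use $\|X-[X]_r\|_{\rm op}^2\le\|[X]_q\|^2/q$.

(c) The claim is trivial if $\delta>1/4$. Otherwise put $q=\lfloor1/(16\delta^2)\rfloor\ge1/(32\delta^2)$, so that the constant in (2) is below $1/2$. Write $Y=Y_0+Y_1+\cdots$, grouping the singular values $q$ at a time in decreasing order. Then $\|Y_a\|\le\|Y_{a-1}\|_*/\sqrt q$ for $a\ge1$. Since $B_iY=-Y$,
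$$\|Y_0\|^2=-\sum_a\langle Y_0,B_iY_a\rangle\le\tfrac12\|Y_0\|\sum_{a\ge0}\|Y_a\| .$$
Thus $\|Y_0\|\le\sum_{a\ge1}\|Y_a\|\le\|Y\|_*/\sqrt q$, and $\|Y\|\le2\|Y\|_*/\sqrt q\le12\delta\|Y\|_*$. ∎

## B. Neural Networks

We prove Proposition 2. Fix a sample and a point $\theta$.

**1) Derivatives.** Index the matrix–vector products by $t$. Product $t$ uses $W_{j(t)}$ and has input $h_t$. Let $\mathcal L(\psi,a)$ be the loss when the matrices are held fixed and a vector $a_t$ is added to the output of product $t$. Put $\lambda_t=\nabla_{a_t}\mathcal L(\psi,0)$.

For a direction $D$, let $h_t(\tau)$ be the input of product $t$ at $\theta+\tau D$. Then
$$\ell(\theta+\tau D)=\mathcal L\big(\psi+\tau D_\psi,\,a(\tau)\big),\qquad a_t(\tau)=\tau D_{j(t)}h_t(\tau).$$
Differentiating once gives $\nabla_{W_j}\ell=\sum_{t:j(t)=j}\lambda_th_t^\top$. This has rank at most $\rho$, which proves the first claim.

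Let $v=(D_\psi,(D_{j(t)}h_t)_t)$. Each $h_t'(0)$ is a linear function of $v$. Differentiating twice gives
$$\nabla^2\ell[D,D]=\nabla^2\mathcal L[v,v]+2\sum_t\langle D_{j(t)}^\top\lambda_t,\,h_t'(0)\rangle .$$
This depends on $D$ only through $D_\psi$ and the vectors $D_{j(t)}h_t$ and $D_{j(t)}^\top\lambda_t$.

**2) Reduction to low rank.** Let $\Pi_j$ and $\Pi_j'$ project onto the spans of the $h_t$ and of the $\lambda_t$ with $j(t)=j$. Define a linear map $D\mapsto\hat D$ by
$$\hat D_\psi=D_\psi,\qquad \hat D_j=D_j\Pi_j+\Pi_j'D_j(I-\Pi_j).$$
It preserves all the vectors listed above. The two summands of $\hat D_j$ are orthogonal, and each has rank at most $\rho$ and spectral norm at most $\|D_j\|_{\rm op}$. Hence $\|\hat D\|^2\le2\rho\|D\|_{\rm op}^2$. By polarization,
$$|\nabla^2\ell[D,E]|=|\nabla^2\ell[\hat D,\hat E]|\le2\rho L\,\|D\|_{\rm op}\|E\|_{\rm op}.$$
Integrating along segments and averaging over samples finishes the proof. ∎

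## C. Convergence Analysis

### C.1 Adding Noise One Term at a Time

**Lemma 2.** *Let $x$ be fixed, and let $Z_t$ be square-integrable martingale differences. For any decompositions $Z_t=Z_t'+Z_t''$,*
$$\mathbb EF\Big(x+\sum_tZ_t\Big)\le F(x)+\sum_t\mathbb E\Big[\frac L2\|Z_t'\|^2+\Lambda\|Z_t'\|_{\rm op}\|Z_t''\|_{\rm op}+\frac\Lambda2\|Z_t''\|_{\rm op}^2\Big].$$

*Proof.* Apply Euclidean smoothness from $y$ to $y+Z'$, and spectral smoothness from $y+Z'$ to $y+Z$. This gives
$$F(y+Z)\le F(y)+\langle\nabla F(y),Z\rangle+\frac L2\|Z'\|^2+\langle\nabla F(y+Z')-\nabla F(y),Z''\rangle+\frac\Lambda2\|Z''\|_{\rm op}^2 .$$
The second inner product is at most $\Lambda\|Z'\|_{\rm op}\|Z''\|_{\rm op}$. Take $y=x+\sum_{s<t}Z_s$ and $Z=Z_t$. The first inner product then has mean zero, and we sum over $t$. ∎

### C.2 Proof of Theorem 1

**1) Moments.** Condition on the past, and let $\theta$ be the current point. The $2N$ terms in (3) are independent. Since $g_i$ and $\tilde g_i$ have the same law, $\mathbb E(X_i+\tilde X_i)=A_i\nabla F(\theta)$. Therefore $\mathbb Eu=\nabla F(\theta)$.

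Put $S=\|\nabla F(\theta)\|^2+2\sigma^2/H$, so that $\mathbb E\|g_1\|^2\le S$. Because the data are IID, $\sum_i\mathbb E\|P_ig_i\|^2=\mathbb E\|g_{1,\Phi}\|^2$. Lemma 1(b) then gives
$$\sum_i\mathbb E\|X_i\|^2\le\frac{3S}N,\qquad \sum_i\mathbb E\|\tilde X_i\|_{\rm op}^2\le\frac{3\delta^2S}N .$$
A truncated SVD is orthogonal to its remainder, so also $\sum_i\mathbb E(\|X_i\|^2+\|\tilde X_i\|^2)\le S$. By independence, $\mathbb E\|u\|^2\le2S$.

**2) Descent.** Let $w=\theta+e$, where $e=0$ if the broadcast is not compressed. In both cases $w^+=w-\gamma u$.

Apply Lemma 2 at $x=w-\gamma\nabla F(\theta)$ to the $2N$ centered terms. Treat each $-\gamma(X_i-\mathbb EX_i)$ wholly as a $Z'$, and each $-\gamma(\tilde X_i-\mathbb E\tilde X_i)$ wholly as a $Z''$. No cross terms occur. Centering does not increase a Euclidean second moment, and it multiplies a spectral one by at most $4$. Hence
$$\mathbb EF(w^+)\le F\big(w-\gamma\nabla F(\theta)\big)+\gamma^2KS .$$
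We have $\|\nabla F(w)-\nabla F(\theta)\|\le\Lambda\|e\|_{\rm op}$, and so
$$\langle\nabla F(w),\nabla F(\theta)\rangle\ge\tfrac34\|\nabla F(\theta)\|^2-\Lambda^2\|e\|_{\rm op}^2 .$$
With Euclidean smoothness and $\gamma L\le\frac12$, this yields
$$\mathbb EF(w^+)\le F(w)-\frac\gamma2\|\nabla F(\theta)\|^2+\gamma\Lambda^2\|e\|_{\rm op}^2+\gamma^2KS. \tag{5}$$

**3) The residual.** If $R\ge n$, then $e=0$. Otherwise let $v_t$ be the expert part of $e_t-\gamma u_t$, and put
$$a^2=\sum_{t\le T}\|e_t\|^2,\qquad b^2=\gamma^2\sum_{t<T}\|u_t\|^2 .$$
Removing the top $R$ singular values gives $\|e_{t+1}\|\le(1-\frac R{2n})(\|e_t\|+\gamma\|u_t\|)$. By the triangle inequality in $\ell_2$, $a\le2nb/R$.

Every remaining singular value is at most each removed one, so
$$R\|e_{t+1}\|_{\rm op}^2\le\|v_t\|^2-\|e_{t+1}\|^2\le\|e_t\|^2-\|e_{t+1}\|^2+2\gamma\|e_t\|\|u_t\|+\gamma^2\|u_t\|^2 .$$
Summing gives $\sum_t\|e_t\|_{\rm op}^2\le(2ab+b^2)/R\le5nb^2/R^2$. Therefore
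$$\gamma\Lambda^2\sum_{t<T}\mathbb E\|e_t\|_{\rm op}^2\le\frac{10n\Lambda^2\gamma^3}{R^2}\sum_{t<T}\mathbb ES_t\le\gamma^2K\sum_{t<T}\mathbb ES_t .$$
The last step uses $R^2\ge4nN\Lambda^2/L^2$, $\gamma\le1/(2L)$ and $K\ge2L/N$.

**4) Telescoping.** Summing (5) now gives
$$\frac\gamma2\,\mathcal E_T\le\frac\Delta T+2\gamma^2K\Big(\mathcal E_T+\frac{2\sigma^2}H\Big).$$
The first claim follows from $\gamma K\le1/8$. For $k=n$ we have $K\le C(L/N+\Lambda/n)\le2CL$. Taking $\gamma=\min\{\frac1{2L},\frac1{8K},\sqrt{\Delta H/(K\sigma^2T)}\}$ gives (4). ∎

### C.3 Proof of Theorem 3

Condition on the start $\theta$ of a round, and put $\gamma=\eta H$. Write $g_i^h=\nabla f_i(\theta)+d_i^h+z_i^h$, where $d_i^h=\nabla f_i(\theta_i^h)-\nabla f_i(\theta)$ is the drift and $z_i^h$ is the noise. Define
$$b=\sum_iA_i\big(\nabla f_i(\theta)-\nabla F(\theta)\big),\qquad d=\frac1H\sum_{i,h}A_id_i^h .$$
We move from $\theta$ to $\theta^+$ in three stages:
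$$x=\theta-\gamma(\nabla F(\theta)+b),\qquad y=x-\eta\sum_{i,h}A_iz_i^h,\qquad \theta^+=y-\gamma d .$$
Lemma 1(a) and the orthogonality of the $V_i$ give, for any vectors $Y,Y_1,\dots,Y_N$,
$$\Big\|\Big(A_i-\frac IN\Big)Y\Big\|_{\rm op}\le\frac\beta N\|Y\|_*,\qquad \Big\|\sum_iA_iY_i\Big\|^2\le\frac{1+\beta}N\sum_i\|Y_i\|_*^2. \tag{6}$$

**1) Heterogeneity.** The vectors $\nabla f_i-\nabla F$ sum to zero. We may therefore replace $A_i$ by $A_i-I/N$ in $b$, which gives $\|b\|_{\rm op}\le\beta\zeta$. Since $\|\nabla F\|_*\le G$, the function $F$ is $G$-Lipschitz in the spectral norm. Hence
$$F(x)\le F(\theta-\gamma\nabla F(\theta))+\gamma\beta\zeta G\le F(\theta)-\frac\gamma2\|\nabla F(\theta)\|^2+\gamma\beta\zeta G .$$

**2) Noise.** Ordered by $h$ and then by $i$, the $NH$ terms $-\eta A_iz_i^h$ are martingale differences. Apply Lemma 2 with $Z'=-\eta z_i^h/N$ and $Z''=-\eta(A_i-I/N)z_i^h$. By (6) and $\mathbb E\|z_i^h\|_*^2\le4G^2$,
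$$\mathbb EF(y)\le F(x)+\frac{\gamma\eta}{2N}\Big(L\sigma^2+4\beta(2+\beta)\Lambda G^2\Big).$$

**3) Drift.** Put $D^2=(1+\beta)\Lambda^2\gamma^2G^2$. We have $\mathbb E\|\theta_i^h-\theta\|^2\le\gamma^2G^2$, and so $\mathbb E\|d_i^h\|_*^2\le\Lambda^2\gamma^2G^2$. By (6) and Jensen's inequality over $h$,
$$\mathbb E\|d\|^2\le D^2,\qquad L^2\,\mathbb E\|\theta^+-\theta\|^2\le D^2 .$$
Euclidean smoothness at $\theta^+$ and $\gamma L\le1$ give
$$F(\theta^+)\le F(y)+\gamma\|d\|\big(\|\nabla F(\theta)\|+L\|\theta^+-\theta\|\big)+\frac\gamma2\|d\|^2 .$$
By Young's inequality and Cauchy–Schwarz,
$$\mathbb EF(\theta^+)\le\mathbb EF(y)+\frac\gamma4\|\nabla F(\theta)\|^2+\frac52\gamma D^2 .$$

**4) Telescoping.** Add the three estimates, sum over rounds, and divide by $\gamma T/4$. ∎

### C.4 Proof of Theorem 4(b)

Node $i$ averages $H$ gradients at $\theta$ to obtain $\bar g_i$, and reports $U_i\bar g_i$. For each matrix, the assembling node computes a minimizer of the nuclear norm among matrices with the reported projection. Let $\hat g_i$ consist of these minimizers and the reported shared gradient. The update is $\theta^+=\theta-\frac\gamma N\sum_i\hat g_i$.

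We have $U_i(\hat g_i-\bar g_i)=0$ and $\|\hat g_i\|_*\le\|\bar g_i\|_*$. Lemma 1(c) gives $\|\hat g_i-\bar g_i\|\le24\delta\|\bar g_i\|_*$. The update direction is therefore $\nabla F(\theta)+z+d$, where
$$\mathbb Ez=0,\qquad \mathbb E\|z\|^2\le\frac{\sigma^2}{NH},\qquad \mathbb E\|d\|^2\le576\,\delta^2G^2 .$$
Smoothness and Young's inequality give
$$\mathbb EF(\theta^+)\le F(\theta)-\frac{3\gamma}4\|\nabla F(\theta)\|^2+\gamma\,\mathbb E\|d\|^2+\frac{3L\gamma^2}2\Big(\|\nabla F(\theta)\|^2+\mathbb E\|z\|^2+\mathbb E\|d\|^2\Big).$$
Use $\gamma L\le1/6$ and sum over rounds. ∎

## D. Lower Bounds

### D.1 Proof of Theorem 2

We use the following result of Arjevani et al. (2023, Theorem 3). For all $L',\Delta,\sigma$ and $\varepsilon\le c\sqrt{L'\Delta}$, there is a dimension $d_0$ with this property. Consider $L'$-smooth functions $f$ on $\mathbb R^{d_0}$ with initial gap at most $\Delta$, and unbiased gradient oracles of variance at most $\sigma^2$. Any randomized algorithm that achieves $\mathbb E\|\nabla f\|\le\varepsilon$ on all of them needs at least $cL'\Delta\sigma^2/\varepsilon^4$ queries.

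**1) Embedding.** Let $E$ be a $d_0$-dimensional subspace of the expert space. Suppose its orthogonal projection $\Pi$ satisfies $\|\Pi\theta\|^2\le\kappa\|\theta\|_{\rm op}^2$. Given a problem $f$ on $E$, give every node the function $F=f\circ\Pi$ and the corresponding oracle, whose answers lie in $E$.

This preserves the gap, the variance and gradient norms. The function $F$ is $L'$-smooth. Its spectral constant is at most $\kappa L'$, because
$$\langle\nabla F(x)-\nabla F(y),D\rangle\le L'\|\Pi(x-y)\|\,\|\Pi D\|\le\kappa L'\|x-y\|_{\rm op}\|D\|_{\rm op}.$$
An owner-only algorithm for $F$ yields an algorithm for $f$ with $NQ$ queries. If $E\subseteq V_i$ for some $i$, all other nodes always answer zero, and $Q$ queries suffice.

For large $M$, each of the following three choices leaves room for $d_0$ dimensions. The condition on $\varepsilon$ holds in each, since $\Lambda/n\le L$.

**2) The centralized term.** Take $E$ inside the span of the first columns of the matrices. Then $\kappa=1$, so $L'=L$ is allowed. This gives $NQ\ge cL\Delta\sigma^2/\varepsilon^4$.

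**3) The width term.** Take $E\subseteq V_1$. The value $\kappa=n$ is always valid, so $L'=\Lambda/n$ is allowed. This gives $Q\ge c(\Lambda/n)\Delta\sigma^2/\varepsilon^4$. Together with step 2, it proves the first claim.

**4) Entrywise ownership.** Some node owns at least $Mn/N$ of the first-column entries. Take $E$ inside their span. Then $\kappa=1$ and only that node's answers are informative, so $Q\ge cL\Delta\sigma^2/\varepsilon^4$. ∎

### D.2 Proof of Theorem 4(a)

**1) Invisible directions.** Put $q=\lceil2n/N\rceil\le n$. Let $E$ consist of the tuples of matrices supported on the first $q$ columns, and let $E_i=E\cap V_i^\perp$. Since $\dim E=Mnq\ge2\dim V_i$, we have $\dim E_i\ge\frac12\dim E$.

Let $\Pi_i$ project onto $E_i$. The symmetric operator $\frac1N\sum_i\Pi_i$ on $E$ has trace at least $\frac12\dim E$. It therefore has a unit eigenvector $Z$ with eigenvalue at least $\frac12$. Put $Y_i=\Pi_iZ/\sqrt q$. Each matrix in $Y_i$ has rank at most $q$, so
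$$P_iY_i=0,\qquad \|Y_i\|_*\le1,\qquad \Big\|\frac1N\sum_iY_i\Big\|^2\ge\frac1{4q}\ge\frac1{12}\min\Big\{1,\frac Nn\Big\}.$$

For an entrywise ownership, instead fix one entry. Let $Y_i=0$ for its owner, and let $Y_i$ be the unit vector at that entry for all other nodes. The first two properties still hold, and the mean has norm $(N-1)/N\ge\frac12$.

**2) The losses.** Define
$$f_i(\theta)=\frac{G^2}{L}\sin\Big(\frac LG\langle Y_i,\theta-\theta^\circ\rangle\Big).$$
Every gradient of $f_i$ is a multiple of $Y_i$ with coefficient at most $G$ in absolute value. Hence $U_i\nabla f_i\equiv0$ and $\|\nabla f_i\|_*\le G$. Moreover,
$$\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\,|\langle Y_i,x-y\rangle|\le L\|x-y\|_{\rm op},$$
which gives both inequalities of Assumption 1 with $\Lambda=L$. Finally, $|F|\le G^2/L$ and $\nabla F(\theta^\circ)=\frac GN\sum_iY_i$. ∎
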